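\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Polylogarithmic dependence on the condition number for positive semidefinite Procrustes problems with solutions of low rank or low corank}
\author{Claude}
\date{Autonomous unpublished manuscript}
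\maketitle

\begin{abstract}
We study the minimization of $\|AX-B\|_F$ over positive semidefinite matrices $A$ of order $n$, where $X$ has full row rank and condition number $\kappa$. First-order methods have a cost that is cubic in $n$ but polynomial in $\kappa$, while standard interior-point methods cost $O(n^6)$ per iteration. We show that this trade-off can be avoided when the solution has low rank or low corank. First, if $r$ is the smaller of these two numbers, we compute the solution to accuracy $\epsilon$ with one SVD of $X$ and $n^3(1+r)^{3.5}\log^{O(1)}(n\kappa/\epsilon)$ further operations in exact arithmetic. No nondegeneracy is assumed, and $r$ need not be known. Second, we determine, up to a constant factor, how many columns the factorization $A=YY^T$ needs to rule out spurious local minima. For a solution of rank $r$, a width of order $r\log^2(2\kappa)$ always suffices, and this order is necessary in the worst case when $r\ge2$ and $\kappa$ is large.
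\end{abstract}

\section{Introduction}

For data $X,B\in\R^{n,m}$, the positive semidefinite Procrustes (PSDP) problem reads
\begin{equation}\label{P}
\min_{A\succeq0}\ \|AX-B\|_F^2. \tag{$\mathcal P$}
\end{equation}
It goes back to Allwright~\cite{All88} and Woodgate~\cite{Woo96}, and is used to estimate compliance matrices from measured forces and displacements~\cite{Kri04}. We assume that $\rank(X)=n$, so that \eqref{P} has a unique solution $A^*$, and we write $\kappa=\sigma_1(X)/\sigma_n(X)$. Gillis and Sharma~\cite{GS18} showed that a rank-deficient instance reduces analytically to a smaller instance of this kind.

There are two main families of algorithms for \eqref{P}. First-order methods~\cite{AE97,GS18,Ovi19} spend $O(n^3)$ operations per iteration. The fast gradient method of~\cite{GS18}, later adapted to a non-symmetric variant~\cite{BGS22,GSi25}, converges with rate $1-1/\kappa$. A diagonal change of variables improves this rate, but the iteration bound remains polynomial in $\kappa$. Interior-point methods~\cite{Kri04} depend on $\kappa$ only through its logarithm. They take about $\sqrt n$ Newton steps in about $n^2/2$ unknowns, that is, $O(n^{6.5})$ operations up to logarithms. Faster general-purpose variants exist~\cite{HJSTZ22,SZ26}, but for them too \eqref{P} has about $n^2/2$ unknowns. The experiments of~\cite{GS18} display both limitations: on ill-conditioned data the first-order method often falls short of the accuracy of the interior-point solver, and the latter could not be run for $n=200$.

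Low rank is the usual way to make a semidefinite program cheaper. Low-rank Frank--Wolfe methods converge linearly, at a rate governed by the condition number of the Hessian~\cite{AHHL17}. Low-rank interior-point iterations can be made cubic in $n$, under nondegeneracy assumptions and with constants that depend on conditioning~\cite{CZ24}. To our knowledge, no bound for \eqref{P} that is cubic in $n$ and polylogarithmic in $\kappa/\epsilon$ was available for solutions of bounded rank or corank.

Another common approach is to substitute $A=YY^T$ with $Y\in\R^{n,k}$ and to optimize locally~\cite{BM03,JBAS10}. For a smooth strongly convex objective with condition number $K$ and a solution of rank $r$, Zhang~\cite{Zha22} proved that there are no spurious local minima when $k\ge r$ and $k>(K-1)^2r/4$, and that this is sharp in that class. For \eqref{P} we have $K=\kappa^2$. The same factorized objective is used to solve Lyapunov equations~\cite{VV10}; guarantees for well-conditioned quadratic objectives are given in~\cite{UV20}.

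\paragraph{Notation}
We write $\ip{Y}{Z}=\tr(Y^TZ)$. A symmetric matrix $Y$ of order $n$ has eigenvalues $\lambda_1(Y)\ge\dots\ge\lambda_n(Y)$, and we set $\lambda_i(Y)=0$ for $i>n$. Its numbers of positive and negative eigenvalues are $n_+(Y)$ and $n_-(Y)$, and its corank is $n-\rank(Y)$. Its \emph{compression} to a subspace with orthonormal basis $V$ is $V^TYV$. The projection onto the positive semidefinite cone is $\mathcal P_\succeq$. For $0<\epsilon<1$, we put
\[
J=\lfloor\log_2\kappa\rfloor+1,\qquad \ell=\log_2(4n\kappa/\epsilon).
\]
As in~\cite{GS18}, we count operations in exact arithmetic and charge $O(n^3)$ for an eigenvalue decomposition of order $n$. The cost $O(n^2m)$ of the initial SVD of $X$ is not included in the bounds.

\subsection{Contributions and outline of the paper}

Section~2 fixes the normalization and gives an eigenvalue decay estimate that is used throughout.

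Sections~3 and~4 contain the algorithms. Let $G$ be the minimizer of $\|AX-B\|_F$ over all symmetric matrices, which is known in closed form~\cite{Hig88}, and let
\[
p=n_+(BX^T+XB^T),\qquad q=n_-(G).
\]
The problem is solved analytically if $p=0$, where $A^*=0$~\cite{Woo96}, or if $q=0$, where $A^*=G$. We show that it remains cheap whenever one of these integers is small.
\begin{itemize}
\item The dual of \eqref{P} is equivalent to a \emph{convex} problem in at most $nq$ unknowns, which is solved in $O(\sqrt{qJ}\,\ell)$ Newton steps (Theorem~\ref{thm:dual}).
\item Problem \eqref{P} can also be solved in $n^3(1+p)^{3.5}\ell^{O(1)}$ operations (Theorem~\ref{thm:primal}).
\item Combining the two methods gives our main result, Theorem~\ref{thm:main}: the cost is $n^3(1+r)^{3.5}\ell^{O(1)}$, where $r$ is the smaller of the rank and the corank of $A^*$.
\end{itemize}
Up to logarithms, this is the cost of one eigenvalue decomposition when $r$ is bounded, and it reaches the standard interior-point bound only when $r$ is proportional to $n$.

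Section~5 treats the factorized problem. If $A^*$ has rank $r\ge1$, a width of $(r-1)J^2+2r$ makes every second-order critical point globally optimal (Theorem~\ref{thm:benign}). For $r\ge2$ and large $\kappa$, spurious local minima can occur at every width from $r$ up to a constant multiple of $r\log^2\kappa$ (Theorem~\ref{thm:spurious}).

\section{Preliminary results}

After an SVD and a scaling, we may assume that $B$ is square and that
\[
X=\diag(\sigma_1,\dots,\sigma_n),\qquad 1\le\sigma_i\le\kappa,\qquad \|B\|_F\le1.
\]
An \emph{$\epsilon$-solution} is a matrix $A\succeq0$ with $\|A-A^*\|_F\le\epsilon$. For the original data, this means an error of at most $\epsilon\|B\|_F/\sigma_n(X)$. Define
\[
M=X^2,\qquad \cL(A)=MA+AM,\qquad C=BX+XB^T,\qquad \|A\|_\cL^2=\ip{A}{\cL(A)}=2\|XA\|_F^2 .
\]
Then $G=\cL^{-1}(C)$, and \eqref{P} is the minimization over $A\succeq0$ of
\[
g(A)=\|AX-B\|_F^2-\|B\|_F^2=\tfrac12\|A\|_\cL^2-\ip{C}{A}.
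\]
The optimality conditions are $A^*\succeq0$, $Z^*:=\cL(A^*)-C\succeq0$ and $A^*Z^*=0$. They imply
\begin{equation}\label{eq:growth}
g(A)-g(A^*)\ \ge\ \tfrac12\|A-A^*\|_\cL^2\ \ge\ \|A-A^*\|_F^2\qquad\text{for all }A\succeq0.
\end{equation}

\begin{lemma}\label{lem:basic}
We have $\|A^*\|_F\le1$, $\|G\|_F\le1$, $\|Z^*\|_F\le2\kappa$ and $p\le\rank(A^*)$. The map $B\mapsto A^*$ is $1$-Lipschitz in the Frobenius norm. If $Z\succeq0$, then $\cL^{-1}(Z)\succeq0$.
\end{lemma}
\begin{proof}
The matrices $A^*X$ and $GX$ are projections of $B$ onto closed convex cones, and $\|A\|_F\le\|AX\|_F$. This gives the first two bounds and the Lipschitz property. The third bound follows from $Z^*=RX+XR^T$, where $R=A^*X-B$ has norm at most $1$. For $x\in\ker(A^*)$ we have $x^TCx=-x^TZ^*x\le0$, so $p\le\rank(A^*)$. Finally, $\cL^{-1}(Z)=\int_0^\infty e^{-sM}Ze^{-sM}\,ds$.
\end{proof}

The next lemma is a one-sided form of the classical ADI argument for eigenvalue decay in Lyapunov equations~\cite{Pen00,BT17}. Only the positive eigenvalues of the right-hand side are counted.

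\begin{lemma}\label{lem:decay}
Let $Y$ be symmetric with range in a subspace $\cV$. If the compression of $\cL(Y)$ to $\cV$ has at most $\rho$ positive eigenvalues, then
\[
\lambda_{jJ\rho+i}(Y)\le 9^{-j}\,\|Y\|_F/\sqrt i\qquad\text{for all integers } i,j\ge1.
\]
\end{lemma}
\begin{proof}
Replace $Y$ and $M$ by their compressions to $\cV$. The spectrum of $M$ stays in $[1,4^J]$, and $T=MY+YM$ satisfies $n_+(T)\le\rho$. For $s>0$, let $R_s=(M-sI)(M+sI)^{-1}$ and $Y'=R_sYR_s$. Then
\[
Y-Y'=2s\,(M+sI)^{-1}T(M+sI)^{-1},\qquad MY'+Y'M=R_sTR_s,
\]
and both matrices have at most $\rho$ positive eigenvalues. Apply this step $j$ times with each of the shifts $s=2\cdot4^t$, $0\le t<J$. The ratio $|x-s|/(x+s)$ is at most $1$ for all $x>0$, and at most $1/3$ for $x\in[4^t,4^{t+1}]$. Hence $Y=Y_1+Y_2$ with $n_+(Y_1)\le jJ\rho$ and $\|Y_2\|_F\le9^{-j}\|Y\|_F$. The claim follows from Weyl's inequality and $\lambda_i(Y_2)\le\|Y_2\|_F/\sqrt i$.
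\end{proof}

We will also split the indices into the $J$ \emph{groups} $\{i: 2^t\le\sigma_i<2^{t+1}\}$, $0\le t<J$, with coordinate projections $\Pi_t$. A partition of $X$ into well-conditioned blocks was used in~\cite{GS18} to build an initial point.

\section{A convex reformulation with few unknowns}\label{sec:convex}

We work in a slightly more general setting, which will be needed again in Section~\ref{sec:primal}. Let
\[
f(Z)=\tfrac12\ip{Z}{\cH(Z)}+\ip{F}{Z}
\]
be a convex quadratic function of a symmetric matrix $Z$ of order $d$, and write $\|Z\|_\cH^2=\ip{Z}{\cH(Z)}$. Suppose that $f$ attains its minimum $f^*$ over $Z\succeq0$. Let $\cU$ be a subspace of dimension $k\ge1$, and partition matrices according to $\R^d=\cU\oplus\cU^\perp$. Our main assumption is
\begin{itemize}
\item[(A1)] $[\nabla f(Z)]_{22}\succeq0$ for all $Z\succeq0$.
\end{itemize}
For $P\succ0$ of order $k$ and $W\in\R^{d-k,k}$, define the positive semidefinite matrix of rank $k$
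\[
\cZ(P,W)=\begin{bmatrix}P&W^T\\W&WP^{-1}W^T\end{bmatrix}.
\]

\begin{lemma}\label{lem:convex}
Under \textup{(A1)}, the function $f\circ\cZ$ is convex and its infimum is $f^*$. Moreover,
\begin{equation}\label{eq:schur}
f(\cZ(Z_{11},Z_{21}))\le f(Z)\qquad\text{whenever } Z\succeq0 \text{ and } Z_{11}\succ0.
\end{equation}
\end{lemma}
\begin{proof}
Fix a direction $(\dot P,\dot W)$, and put
\[
\Theta=\begin{bmatrix}I\\WP^{-1}\end{bmatrix},\qquad \Xi=\begin{bmatrix}0\\\dot W-WP^{-1}\dot P\end{bmatrix},\qquad P_s=P+s\dot P.
\]
Then $\cZ(P_s,W+s\dot W)=(\Theta P_s+s\Xi)P_s^{-1}(\Theta P_s+s\Xi)^T$. The derivatives at $s=0$ are therefore
\begin{equation}\label{eq:der}
\cZ'=\Theta\dot P\Theta^T+\Theta\Xi^T+\Xi\Theta^T,\qquad
\cZ''=2\,\Xi P^{-1}\Xi^T,\qquad
\cZ'''=-6\,\Xi P^{-1}\dot PP^{-1}\Xi^T.
\end{equation}
The matrix $\cZ''$ is positive semidefinite and vanishes outside the $(2,2)$ block. By (A1),
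\[
(f\circ\cZ)''=\|\cZ'\|_\cH^2+\ip{\nabla f(\cZ)}{\cZ''}\ge0.
\]
The difference $Z-\cZ(Z_{11},Z_{21})$ is also positive semidefinite and vanishes outside the $(2,2)$ block, where it is a Schur complement. Thus (A1) and the convexity of $f$ give \eqref{eq:schur}. To obtain the infimum, apply \eqref{eq:schur} to a minimizer plus $\diag(\eta I_k,0)$ and let $\eta\downarrow0$.
\end{proof}

\subsection{A Newton method for the reformulated problem}

The quartic part of $f\circ\cZ$ is flat at $W=0$, so a logarithmic barrier for $P$ alone does not control its third derivative. We add a trace term whose weight, relative to $f$, is the square root of the weight of the barrier. Assume that we are given $H\succeq0$ with $H_{22}\succ0$, and numbers $\gamma\ge0$ and $\Lambda\ge2d$, such that
\begin{itemize}
\item[(A2)] $\|E\|_\cH\le\ip{H}{E}$ for all $E=\diag(0,R)$ with $R\succeq0$;
\item[(A3)] $|\ip{H}{E}|\le\gamma\|E\|_\cH$ for all symmetric $E$ of rank at most $2k$;
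\item[(A4)] $\Lambda$ bounds the operator norm of $\cH$, the norms $\|F\|_F$, $\|H\|_F$ and $\|H_{22}^{-1}\|_2$, and the Frobenius norm of some minimizer of $f$ over $Z\succeq0$.
\end{itemize}
The case $k=d$, with empty blocks $W$ and $H_{22}$, is allowed. On the domain $0\prec P\prec4\Lambda I$, define
\[
b(P)=-\log\det P-\log\det(4\Lambda I-P),\qquad
\psi_\tau=\tau^2f(\cZ)+\tau\ip{H}{\cZ}+b(P).
\]
The way we bound $\cZ'''$ below is that of Nesterov and Nemirovskii~\cite[Chapter~5]{NN94} for fractional-quadratic maps. Following a path of decreasing regularization with Newton's method is an idea also used, for other objectives, in~\cite{MBR19}.

\begin{algorithm}[ht]
\caption{Newton method in the variables $(P,W)$}\label{alg:newton}
\begin{algorithmic}[1]
\STATE $P=2\Lambda I_k$, \ $W=0$, \ $\tau=\Lambda^{-20}$, \ $\theta=\big(1+\frac1{20(\gamma+\sqrt{2k})}\big)^{1/2}$.
\WHILE{$\tau<\Lambda^6$}
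\STATE Update $(P,W)$ by one full Newton step on $\psi_\tau$, then set $\tau=\theta\tau$.
\ENDWHILE
\STATE Return $\cZ(P,W)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:newton}
Under \textup{(A1)--(A4)}, Algorithm~\ref{alg:newton} takes $O((\gamma+\sqrt k)\log\Lambda)$ steps and returns $Z\succeq0$ of rank $k$ with $f(Z)\le f^*+1/\Lambda$. If $\cH$ can be applied in $O(d^2k)$ operations in some known orthonormal basis, then each step costs $O(d^3k^3)$ operations.
\end{theorem}
\begin{proof}
We use the following facts from~\cite[Section~4.1]{Nes04}. Let $\Psi$ be a $C^3$ function on an open convex set that tends to $+\infty$ at the boundary, has a positive definite Hessian, and satisfies $|\Psi'''|\le2(\Psi'')^{3/2}$ along every line. Let $\nu=\max|\Psi'|/\sqrt{\Psi''}$, the maximum being over all directions, be the Newton decrement at $x$. If $\nu<1$, then $\Psi(x)-\inf\Psi\le-\nu-\log(1-\nu)$, the full Newton step stays in the domain, and the new decrement is at most $\nu^2/(1-\nu)^2$.

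\emph{Self-concordance.} Along a line, $\psi_\tau''=\alpha^2+\beta^2+\delta^2$, where $\alpha,\beta,\delta\ge0$ are given by
\[
\alpha=\tau\|\cZ'\|_\cH,\qquad \beta^2=\ip{\tau^2\nabla f(\cZ)+\tau H}{\cZ''},\qquad \delta^2=b''.
\]
By (A1), we have $\beta^2\ge\tau\ip{H}{\cZ''}$. If $\delta=\beta=0$, then $\dot P=0$ and $\Xi=0$, so the Hessian is positive definite. Next,
\[
\psi_\tau'''=3\tau^2\ip{\cZ'}{\cH(\cZ'')}+\ip{\tau^2\nabla f(\cZ)+\tau H}{\cZ'''}+b'''.
\]
By (A2), the first term is at most $3\alpha\beta^2$ in absolute value. Since $\|P^{-1/2}\dot PP^{-1/2}\|_2\le\delta$, formula \eqref{eq:der} gives $\pm\cZ'''\preceq3\delta\cZ''$, which bounds the second term by $3\delta\beta^2$. The logarithmic barrier satisfies $|b'''|\le2\delta^3$. When $\alpha^2+\beta^2+\delta^2=1$, we have $3(\alpha+\delta)\beta^2\le3\sqrt2\max_{u\ge0}u(1-u^2)<2$. Therefore $|\psi_\tau'''|\le4(\psi_\tau'')^{3/2}$. As $\psi_\tau\ge\tau^2f^*+b$, the facts above apply to $\Psi=4\psi_\tau$.

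\emph{The decrement stays at most $1/4$.} At the initial point, $\nabla b=0$ and $\|\nabla f(\cZ)\|_F\le2\Lambda^3+\Lambda$. For $\tau\le1$ and $\|\dot P\|_F^2+\|\dot W\|_F^2=1$, this gives $|\psi_\tau'|\le4\tau\Lambda^3$. Moreover, $\beta^2\ge\tau\|\dot W\|_F^2/\Lambda^2$ and $\delta^2=\|\dot P\|_F^2/(2\Lambda^2)$, so $\psi_\tau''\ge\tau/(2\Lambda^2)$. The initial decrement is thus at most $12\Lambda^4\sqrt\tau\le1/4$.

A Newton step turns a decrement of at most $1/4$ into one of at most $1/9$. When $\tau$ is replaced by $\theta\tau$, the Hessian does not decrease, and
\[
\psi_{\theta\tau}'=\theta^2\psi_\tau'-(\theta^2-\theta)\,\tau\ip{H}{\cZ'}-(\theta^2-1)\,b'.
\]
By \eqref{eq:der}, $\rank(\cZ')\le2k$, so (A3) gives $\tau|\ip{H}{\cZ'}|\le\gamma\alpha$. Also $|b'|\le\sqrt{2k}\,\delta$. The new decrement is at most $\theta^2/9+2(\theta^2-1)(\gamma+\sqrt{2k})\le1/4$.

\emph{Accuracy.} At termination, $\psi_\tau(P,W)\le\inf\psi_\tau+1$. Let $Z^\circ$ be the minimizer in (A4) plus $\diag(\Lambda^{-5}I_k,0)$. Then
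\[
f(Z^\circ)\le f^*+\Lambda^{-2},\qquad \ip{H}{Z^\circ}\le2\Lambda^2,\qquad b(Z^\circ_{11})-\min b\le k\log(2\Lambda^6)\le2\Lambda^2 .
\]
We compare $(P,W)$ with $(Z^\circ_{11},Z^\circ_{21})$, using \eqref{eq:schur} and $\cZ(Z^\circ_{11},Z^\circ_{21})\preceq Z^\circ$. Since $\tau\ge\Lambda^6$,
\[
f(\cZ(P,W))\le f^*+\Lambda^{-2}+\frac{2\Lambda^2}\tau+\frac{2\Lambda^2+1}{\tau^2}\le f^*+\frac1\Lambda .
\]

\emph{Cost.} The number of steps follows from the value of $\theta$. In each step, the blocks of $\tau^2\nabla f(\cZ)+\tau H$ are computed in $O(d^3)$ operations. By the factored forms in \eqref{eq:der}, each of the at most $dk$ columns of the Hessian then costs $O(d^2k)$. The Newton system is solved in $O(d^3k^3)$ operations.
\end{proof}

\subsection{Application to the dual of the PSDP problem}

\begin{theorem}\label{thm:dual}
An $\epsilon$-solution of \eqref{P} can be computed with $O(\sqrt{qJ}\,\ell)$ Newton steps in at most $nq$ unknowns, and $O(n^3+n^3q^{3.5}\sqrt J\,\ell)$ operations in total.
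\end{theorem}
\begin{proof}
If $q=0$, return $G$. Otherwise, let $f(Z)=\frac12\ip{Z}{\cL^{-1}(Z)}+\ip{G}{Z}$, so that $\cH=\cL^{-1}$. Since $\nabla f(Z^*)=A^*$, the matrix $Z^*$ minimizes $f$ over $Z\succeq0$. For $Z\succeq0$, we have
\begin{equation}\label{eq:recover}
f(Z)-f(Z^*)\ge\tfrac12\|Z-Z^*\|_\cH^2\ge\|\cL^{-1}(Z-Z^*)\|_F^2\ge\|\mathcal P_\succeq(G+\cL^{-1}(Z))-A^*\|_F^2 .
\end{equation}
Let $\cU$ be spanned by the eigenvectors of $G$ with negative eigenvalues, so that $k=q$. By Lemma~\ref{lem:basic}, $\nabla f(Z)=G+\cL^{-1}(Z)\succeq G$ for all $Z\succeq0$. This proves (A1).

Take $H=X^{-1}$. For symmetric $E$, put $\tilde E=X^{-1/2}EX^{-1/2}$. Then
\[
\ip{H}{E}=\tr(\tilde E),\qquad \|E\|_\cH^2=\sum_{i,j}\frac{\sigma_i\sigma_j}{\sigma_i^2+\sigma_j^2}\,\tilde E_{ij}^2 .
\]
All coefficients are at most $1/2$, and $\|\tilde E\|_F\le\tr(\tilde E)$ for $E\succeq0$. This proves (A2). The coefficient is at least $2/5$ when $i$ and $j$ belong to the same group. If $\rank(E)\le2q$, then $D=\sum_t\Pi_t\tilde E\Pi_t$ has rank at most $2qJ$, and
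\[
|\tr(\tilde E)|=|\tr(D)|\le\sqrt{2qJ}\,\|D\|_F\le\sqrt{5qJ}\,\|E\|_\cH .
\]
Thus (A3) holds with $\gamma=\sqrt{5qJ}$. By Lemma~\ref{lem:basic}, (A4) holds with $\Lambda=2n\kappa/\epsilon^2$. The operator $\cL^{-1}$ acts entrywise, so the result follows from Theorem~\ref{thm:newton} and \eqref{eq:recover}.
\end{proof}

The integer $q$ can be much larger than the corank of $A^*$, but a small perturbation brings the two within logarithmic factors.

\begin{corollary}\label{cor:corank}
If $A^*$ has corank $r$, an $\epsilon$-solution can be computed in $O(n^3(1+r)^{3.5}\ell^{8.5})$ operations, without knowing $r$.
\end{corollary}
\begin{proof}
Let $\eta=\epsilon/(2\kappa\sqrt n)$ and $j=\lceil\log_9(2/\eta)\rceil$. The matrix $Y=A^*-G$ satisfies $\|Y\|_F\le2$ and $\cL(Y)=Z^*$, which has rank at most $r$. Lemma~\ref{lem:decay} gives $\lambda_{jJr+1}(Y)\le\eta$. As $-G\preceq Y$, we get
\[
n_-(G+\eta I)\le jJr=O(r\ell^2).
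\]
Replacing $B$ by $B+\eta X$ replaces $G$ by $G+\eta I$, and moves both $B$ and $A^*$ by at most $\epsilon/2$. After rescaling, Theorem~\ref{thm:dual} solves the perturbed problem to accuracy $\epsilon/2$ at the stated cost.
\end{proof}

\begin{remark}
In compliance estimation, $q$ is at most the number of poorly excited directions. Let $B=A_0X+N$ with $A_0\succ0$ and $N\ne0$, and put $\sigma=\|N\|_2/\lambda_n(A_0)$. For a unit vector $x$ supported on $\{i:\sigma_i\ge\sigma\}$, the Cauchy--Schwarz inequality gives
\[
|x^T(G-A_0)x|=2\Big|\int_0^\infty(e^{-sM}x)^TN(Xe^{-sM}x)\,ds\Big|\le2\|N\|_2\cdot\frac1{\sqrt2\,\sigma}\cdot\frac1{\sqrt2}=\lambda_n(A_0).
\]
Hence $q\le\#\{i:\sigma_i<\sigma\}$, however small these singular values are.
\end{remark}

\section{An algorithm for solutions of low rank}\label{sec:primal}

Since $\cL$ does not preserve semidefiniteness, the primal objective $g$ does not satisfy (A1) in general. We construct an upper model of $g$ that does, and that is accurate up to logarithmic factors. The construction rests on two lemmas.

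\subsection{Two decomposition lemmas}

Call a subspace \emph{graded} if it is invariant under $\Pi_0,\dots,\Pi_{J-1}$. A subspace $\cV$ is contained in the graded subspace $\sum_t\Pi_t\cV$, whose dimension is at most $J\dim\cV$.

\begin{lemma}\label{lem:graded}
Let $Q$ be the orthogonal projection onto a graded subspace. For symmetric $E$, both $\|QEQ\|_\cL$ and $\|E-QEQ\|_\cL$ are at most $2\|E\|_\cL$.
\end{lemma}
\begin{proof}
The diagonal matrix $\bar X=\sum_t2^t\Pi_t$ commutes with $Q$ and satisfies $\bar X\preceq X\preceq2\bar X$. The claim follows from $\|\bar XE\|_F^2=\|\bar XQEQ\|_F^2+\|\bar X(E-QEQ)\|_F^2$.
\end{proof}

For $0\le t<J$, define
\[
H_t=2^tI+2^{-t}M,\qquad \|R\|_{(t)}=\|H_t^{1/2}RH_t^{1/2}\|_F .
\]
Since $(H_t)_{ii}(H_t)_{jj}\ge\sigma_i^2+\sigma_j^2$, we have $\|R\|_\cL\le\|R\|_{(t)}$ for symmetric $R$. A converse holds for positive semidefinite matrices, provided that they are first split among these $J$ norms.

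\begin{lemma}\label{lem:split}
For every $W\in\R^{n,n}$, there are orthogonal projections $O_0,\dots,O_{J-1}$ with sum $I$ such that
\[
\sum_t\|WO_tW^T\|_{(t)}^2\le200\,\ell\,\|WW^T\|_\cL^2 .
\]
\end{lemma}
\begin{proof}
We must multiply $W$ on the right by an orthogonal matrix and distribute the resulting columns among submatrices $W_0,\dots,W_{J-1}$.

Consider first a matrix $W$, with any number of columns, such that $\lambda I\preceq W^TW\preceq2\lambda I$ for some $\lambda>0$. Rotate it so that $W^TMW=\diag(c_i)$. Then $\lambda\le c_i\le2\cdot4^J\lambda$, so column $i$ can be assigned to an index $t=t(i)$ with $4^t\lambda\le c_i\le8\cdot4^t\lambda$. This gives $W_t^TH_tW_t\preceq10\cdot2^t\lambda I$, and therefore
\[
\sum_t\|W_tW_t^T\|_{(t)}^2=\sum_t\|W_t^TH_tW_t\|_F^2\le100\lambda^2\sum_i4^{t(i)}\le100\lambda\sum_ic_i\le50\|WW^T\|_\cL^2 .
\]
The last step uses $\|WW^T\|_\cL^2=2\tr(W^TW\,W^TMW)$.

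In general, rotate $W$ so that its columns are orthogonal. Zero columns can be assigned arbitrarily. For $j\ge0$, let $W^{(j)}$ collect the columns whose squared norms lie in $(2^{-j-1}\|W\|_2^2,\,2^{-j}\|W\|_2^2]$. Put $a=\|WW^T\|_\cL$ and $a_j=\|W^{(j)}W^{(j)T}\|_\cL$. By orthogonality, $\sum_ja_j^2=a^2$. Moreover, $a_j\le\kappa\sqrt n\,2^{-j}a$. Splitting the sum at $j=\lceil\log_2(2n\kappa)\rceil\le\ell$ yields
\[
\sum_ja_j\le(\sqrt\ell+1)a\le2\sqrt\ell\,a.
\]
Apply the first case to each $W^{(j)}$, and merge the columns assigned to the same $t$. By the triangle inequality, $(\sum_t\|W_tW_t^T\|_{(t)}^2)^{1/2}\le\sqrt{50}\sum_ja_j\le\sqrt{200\ell}\,a$.
\end{proof}

\subsection{The model problem}

Let $\bar A\succeq0$ be the current iterate. Let $\cU$ be a graded subspace that contains $\range(\bar A)$ and the eigenvectors of $C$ with positive eigenvalues, and let $Q$ be the orthogonal projection onto $\cU^\perp$, which is also graded. For $A_0,\dots,A_{J-1}\succeq0$, write $A=\sum_tA_t$ and $E=A-\bar A$, and define
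\begin{equation}\label{eq:model}
\phi(A_0,\dots,A_{J-1})=g(\bar A)+\ip{\nabla g(\bar A)}{E}+\|E-QEQ\|_\cL^2+J\sum_t\|QA_tQ\|_{(t)}^2 .
\end{equation}

\begin{lemma}\label{lem:model}
Let $\Delta=g(\bar A)-g(A^*)$, $\omega=1/(8000J\ell)$ and $k=\dim\cU\ge1$.
\begin{enumerate}
\item We have $g(A)\le\phi(A_0,\dots,A_{J-1})$ and $\min\phi\le g(\bar A)-\omega\Delta$.
\item Let $g(\bar A)\le0$ and $0<\eta<1$ with $\log(1/\eta)=O(\ell)$. A feasible point with $\phi\le\min\phi+\eta$ and $\rank(A)\le kJ^2$ can be computed in $O(n^3k^{3.5}\ell^8)$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
1. As $Q\bar A=0$, we have $QEQ=\sum_tQA_tQ$. Hence
\[
\tfrac12\|E\|_\cL^2\le\|E-QEQ\|_\cL^2+\|QEQ\|_\cL^2\le\|E-QEQ\|_\cL^2+J\sum_t\|QA_tQ\|_{(t)}^2,
\]
which proves $g(A)\le\phi$. Together with $0\preceq A_t\preceq A$, this shows that $\phi$ attains its minimum.

Let $E^*=A^*-\bar A$. Convexity gives $\ip{\nabla g(\bar A)}{E^*}\le-\Delta$, and \eqref{eq:growth} gives $\|E^*\|_\cL^2\le2\Delta$. Write $A^*=YY^T$ with $Y$ square, and apply Lemma~\ref{lem:split} to $W=QY$, for which $WW^T=QE^*Q$. For $0\le\theta\le1$, take
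\[
A_t=\frac{1-\theta}J\,\bar A+\theta\,YO_tY^T .
\]
Then $E=\theta E^*$ and $QA_tQ=\theta WO_tW^T$. By Lemmas~\ref{lem:graded} and~\ref{lem:split},
\[
\phi\le g(\bar A)-\theta\Delta+\theta^2(4+800J\ell)\cdot2\Delta .
\]
The choice $\theta=2\omega$ proves the second inequality.

2. Regard $\phi$ as a function of a matrix $Z\succeq0$ of order $d=nJ$ with diagonal blocks $A_t$. It does not depend on the other blocks. Up to a constant, it has the form of Section~\ref{sec:convex}, with
\[
\|Z\|_\cH^2=2\|A-QAQ\|_\cL^2+2J\sum_t\|QA_tQ\|_{(t)}^2 .
\]
We use the subspace $\cU\oplus\dots\oplus\cU$, of dimension $kJ$, and $H=\sqrt{2J}\diag(QH_0Q,\dots,QH_{J-1}Q)$. The gradient of $\phi$ is block diagonal. Multiplying its block $t$ by $Q$ on both sides gives
\[
-QCQ+2J\,(QH_tQ)A_t(QH_tQ)\succeq0,
\]
because $Q\cL(\bar A)Q=0$ and $C$ is negative semidefinite on $\cU^\perp$. This is (A1). Assumption (A2) follows from $\|R\|_{(t)}\le\ip{H_t}{R}$ for $R\succeq0$. If $Z$ is symmetric of rank at most $2kJ$, then so is each diagonal block, and
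\[
|\ip{H}{Z}|\le\sqrt{2J}\sqrt{2kJ}\sum_t\|QA_tQ\|_{(t)}\le J\sqrt{2k}\,\|Z\|_\cH .
\]
This is (A3) with $\gamma=J\sqrt{2k}$. A block diagonal minimizer satisfies $g(A)\le g(\bar A)\le0$, so $\|Z\|_F\le\|A\|_F\le2$. Likewise $\|\bar A\|_F\le2$. Thus (A4) holds with some $\Lambda\ge1/\eta$ that is polynomial in $n\kappa/\eta$.

The matrices $M$ and $H_t$ are diagonal and $I-Q$ has rank $k$, so $\cH$ is cheap enough for Theorem~\ref{thm:newton}. That theorem gives $O(J\sqrt k\,\ell)$ steps, each of cost $O(n^3k^3J^6)$. The output $Z$ has rank $kJ$, and hence $\rank(A)\le kJ^2$.
\end{proof}

\subsection{The algorithm and its computational cost}

Minimizing the model can multiply the rank by a power of $J$. To prevent this from accumulating, Algorithm~\ref{alg:primal} solves a small PSDP problem after each model step. By Lemma~\ref{lem:decay}, the solution of that problem can be truncated to a fixed rank.

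\begin{algorithm}[ht]
\caption{Low-rank method for \eqref{P}, for $p\ge1$}\label{alg:primal}
\begin{algorithmic}[1]
\STATE $\bar A=0$, \ $\omega=1/(8000J\ell)$, \ $\eta=\omega\epsilon^2/(32n\kappa^2)$, \ $s=pJ\lceil\log_9(1/\eta)\rceil$.
\FOR{$\lceil\omega^{-1}\ln(2/\epsilon^2)\rceil$ rounds}
\STATE Let $\cU$ be the smallest graded subspace containing $\range(\bar A)$ and the eigenvectors of $C$ with positive eigenvalues.
\STATE Minimize \eqref{eq:model} to within $\eta$, as in Lemma~\ref{lem:model}. Let $\cV$ be the range of $A=\sum_tA_t$.
\STATE Compute an $\eta$-solution of \eqref{P} restricted to the matrices with range in $\cV$.
\STATE Keep its $s$ largest eigenvalues to obtain $A_+$. If $g(A_+)<g(\bar A)$, set $\bar A=A_+$.
\ENDFOR
\STATE Return $\bar A$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:primal}
An $\epsilon$-solution of \eqref{P} can be computed in $O(n^3(1+p)^{3.5}\ell^{22})$ operations.
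\end{theorem}
\begin{proof}
If $p=0$, return $0$. Otherwise, run Algorithm~\ref{alg:primal}, which maintains $g(\bar A)\le0$ and $\rank(\bar A)\le s$.

Let $V$ be an orthonormal basis of $\cV$. The restricted problem in step~5 is the PSDP problem with data $(V^TX,V^TB)$. The singular values of $V^TX$ lie in $[1,\kappa]$, and $\|V^TB\|_F\le1$. Its exact solution $A_\cV$, viewed as a matrix of order $n$, satisfies
\[
g(A_\cV)\le\min\{0,g(A)\},\qquad \|A_\cV\|_F\le1,\qquad \|\nabla g(A_\cV)\|_F\le2\kappa .
\]
By optimality, $\cL(A_\cV)$ and $C$ have the same compression to $\range(A_\cV)$, and this compression has at most $p$ positive eigenvalues. Lemma~\ref{lem:decay} gives $\lambda_{s+1}(A_\cV)\le\eta$. The eigenvalues discarded in step~6 are thus at most $2\eta$. It follows that $\|A_+-A_\cV\|_F\le3\eta\sqrt n$ and $g(A_+)\le g(A_\cV)+15n\kappa^2\eta$. By Lemma~\ref{lem:model}, each round replaces $\Delta$ by at most
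\[
(1-\omega)\Delta+16n\kappa^2\eta=(1-\omega)\Delta+\omega\epsilon^2/2 .
\]
Initially $\Delta\le1$, so finally $\Delta\le\epsilon^2$. By \eqref{eq:growth}, the output is an $\epsilon$-solution.

There are $O(\ell^3)$ rounds, and in each of them $k=\dim\cU\le J(p+s)=O(p\ell^3)$. Step~4 costs $O(n^3k^{3.5}\ell^8)$. Step~5 has order $v\le\min\{n,kJ^2\}$, so Theorem~\ref{thm:dual} performs it in $O(n^3+v^{6.5}\ell^{1.5})=O(n^3k^{3.5}\ell^{8.5})$ operations. The other steps cost $O(n^3)$. Multiplying these bounds gives the result.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ have full row rank, and let $r=\min\{\rank(A^*),\,n-\rank(A^*)\}$. After the SVD of $X$, and without knowing $r$, an $\epsilon$-solution of \eqref{P} can be computed in
\[
O\big(n^3(1+r)^{3.5}\log^{22}(4n\kappa/\epsilon)\big)
\]
operations. The implied constant is absolute.
\end{theorem}
\begin{proof}
Compute $p$, and compute $n_-(G+\eta I)$ with $\eta$ as in the proof of Corollary~\ref{cor:corank}. These integers determine the cost bounds of the two methods, and we run the one with the smaller bound. The claim follows from Corollary~\ref{cor:corank}, Theorem~\ref{thm:primal} and $p\le\rank(A^*)$.
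\end{proof}

\section{Local minima of the factorized PSDP problem}

We now consider the unconstrained minimization of
\[
h(Y)=\|YY^TX-B\|_F^2,\qquad Y\in\R^{n,k}.
\]
A \emph{second-order critical point} has zero gradient and a positive semidefinite Hessian. Every local minimizer is such a point.

\subsection{A sufficient width}

The rank-one escape direction in the following proof is standard~\cite{BM03,JBAS10}. The new ingredient is that Lemma~\ref{lem:decay} forces every critical point of sufficient width to be nearly rank deficient.

\begin{theorem}\label{thm:benign}
Let $r=\rank(A^*)\ge1$, and let $Y\in\R^{n,k}$ be a second-order critical point of $h$.
\begin{enumerate}
\item If $k\ge(r-1)J^2+2r$, then $YY^T=A^*$.
\item If $k\ge(jJ+1)p$ for an integer $j\ge1$, then $\|YY^T-A^*\|_F\le\kappa^29^{-j}\|YY^T\|_F$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $A=YY^T$, $S=\nabla g(A)$ and $E=A-A^*$, and assume that $E\ne0$. Note that $p\ge1$, because $A^*\ne0$. The criticality conditions are $SY=0$ and
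\begin{equation}\label{eq:second}
\ip{S}{WW^T}+\|(YW^T+WY^T)X\|_F^2\ge0\qquad\text{for all }W\in\R^{n,k}.
\end{equation}
Let $Q$ be the orthogonal projection onto $\ker(A)$. Then $S=QSQ=-QCQ$, so $n_-(S)\le p$. From $\cL(E)=S-Z^*$, we obtain
\begin{equation}\label{eq:negative}
2\|E\|_F^2\le\ip{S-Z^*}{A-A^*}\le-\ip{S}{A^*}=-\ip{S}{QA^*Q}.
\end{equation}
In particular, $\theta:=-\lambda_n(S)$ is positive. Since $QA^*Q=-QEQ$ is positive semidefinite, the right-hand side of \eqref{eq:negative} is at most $\theta\sqrt p\,\|E\|_F$.

Let $z$ be a unit eigenvector of $S$ for $-\theta$; it is orthogonal to $\range(Y)$. Let $a\in\R^k$ be a unit vector with $\|Ya\|_2^2=\lambda_k(A)$. Taking $W=za^T$ in \eqref{eq:second} gives $\theta\le2\kappa^2\lambda_k(A)$. Hence
\begin{equation}\label{eq:key}
\|E\|_F\le\kappa^2\sqrt p\ \lambda_k(A).
\end{equation}

1. Let $\cV=\range(A)+\range(A^*)$. The compression of $S$ to $\cV$ vanishes on $\range(A)$, so it has rank at most $r$. By \eqref{eq:negative}, it has a negative eigenvalue. As $Z^*\succeq0$, the compression of $\cL(E)=S-Z^*$ to $\cV$ has at most $r-1$ positive eigenvalues. Weyl's inequality and Lemma~\ref{lem:decay}, with $j=J$ and $i=r$, give
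\[
\lambda_k(A)\le\lambda_{k-r}(E)\le9^{-J}\|E\|_F/\sqrt r .
\]
This contradicts \eqref{eq:key}, because $p\le r$ and $9^J>\kappa^2$.

2. Since $SA=0$, the matrices $\cL(A)$ and $C$ have the same compression to $\range(A)$. Lemma~\ref{lem:decay} gives $\lambda_k(A)\le9^{-j}\|A\|_F/\sqrt p$, and \eqref{eq:key} completes the proof.
\end{proof}

\begin{remark}
If $C\succeq0$ has rank $p$, then $A^*$ solves the Lyapunov equation $MA+AM=C$, and $g$ is the energy that Vandereycken and Vandewalle~\cite{VV10} minimize over matrices of fixed rank. Here $A^*$ usually has full rank. Part~2 shows that \emph{every} second-order critical point has relative error at most $\epsilon$ once the width exceeds a constant multiple of $p\log(2\kappa)\log(2\kappa/\epsilon)$.
\end{remark}

\subsection{Sharpness of the bound}

\begin{theorem}\label{thm:spurious}
Let $\kappa\ge10^{16}$, and let $r$ and $k$ be integers with $2\le r\le k\le r(\ln\kappa)^2/130$. There are a diagonal matrix $X$ with condition number $\kappa$ and a matrix $A^*\succeq0$ of rank $r$ such that, for $B=A^*X$, the function $h$ has a local minimizer of width $k$ that is not global.
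\end{theorem}
\begin{proof}
The statement is invariant under scaling of $B$, so we do not normalize it. Let $\mu=\ln\kappa$ and $\sigma_i=e^{t_i}$. We replace $Y$ by $X^{1/2}Y$ and $A^*$ by $X^{1/2}A^*X^{1/2}$. In these variables,
\[
h(Y)=\|YY^T-A^*\|_w^2,\qquad\text{where }\ \|D\|_w^2=\sum_{i,j}\cosh(t_i-t_j)D_{ij}^2 .
\]

\emph{A block with a solution of rank two.} Let $1\le s\le\mu^2/40$ be an integer, and put $\delta=\mu/(2s)$. Take two \emph{near} coordinates, with $t=0$ and $t=2$, and $s$ \emph{far} coordinates, with $t=\mu/2+j\delta$ for $1\le j\le s$. Define the orthonormal vectors
\[
u=\tfrac1{\sqrt2}(1,1,0,\dots,0)^T,\qquad v=\big(\tfrac12,-\tfrac12,\tfrac1{\sqrt{2s}},\dots,\tfrac1{\sqrt{2s}}\big)^T,
\]
and the matrices
\[
T=uu^T-\tfrac18vv^T,\qquad E_{ij}=T_{ij}\sech(t_i-t_j).
\]

The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)>0$, so the matrix $(\sech(t_i-t_j))$ is positive semidefinite. Its entrywise product with $vv^T$ is positive semidefinite with trace $1$, and hence is at most $I$. Its entrywise product with $uu^T$ is at least $(1-\sech2)/2\ge1/3$ times the projection onto the near coordinates. A unit vector $x$ in the span of $u$ and $v$ has at least half of its squared norm on these coordinates. Therefore $x^TEx\ge1/6-1/8>0$.

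The far block of $-E$ is $1/(16s)$ times the Toeplitz matrix $(\sech((i-j)\delta))$. By Poisson summation, the symbol of this Toeplitz matrix at $\xi\in[-\pi,\pi]$ is
\[
\frac\pi\delta\sum_{j\in\mathbb Z}\sech\frac{\pi(\xi+2\pi j)}{2\delta}\ \ge\ \frac\pi\delta\,e^{-\pi^2/(2\delta)}.
\]
The eigenvalues of the far block of $-E$ are thus at least
\[
\frac\pi{8\mu}\,e^{-\pi^2s/\mu}\ \ge\ \lambda:=\frac{\kappa^{-1/4}}{3\mu}.
\]

With $V=[u\ \ v]$, set
\[
A^*=EV(V^TEV)^{-1}V^TE,\qquad A=A^*-E .
\]
Then $A^*\succeq0$ has rank two, and $AV=0$. Every vector $x$ is the sum of a vector in $\range(V)$ and a vector $x'$ supported on the far coordinates, and $x^TAx=x'^TAx'\ge\lambda\|x'\|_2^2$. Hence $A\succeq0$ has rank $s$, its nonzero eigenvalues are at least $\lambda$, and $TA=0$. Finally, let $y\in\range(A)$. Since $y$ is orthogonal to $u$ and $v$, we have $y_2=-y_1$ and $y_1^2\le\|y_{\rm far}\|_2^2/2$. Thus
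\begin{equation}\label{eq:far}
\|y_{\rm far}\|_2^2\ge\|y\|_2^2/2\qquad\text{for all }y\in\range(A).
\end{equation}

\emph{Direct sums.} Take the direct sum of $\lfloor r/2\rfloor$ such blocks. If $r$ is odd, add one far coordinate with $t=\mu$, on which $A=A^*=1$ and $T=0$. Since $\lfloor r/2\rfloor\lfloor\mu^2/40\rfloor\ge r\mu^2/130$, the sizes $s$ can be chosen so that $\rank(A)=k$. Now $A^*$ has rank $r$, and $X$ has condition number $\kappa$. The relation $TA=0$, the eigenvalue bound $\lambda$ and \eqref{eq:far} still hold. Moreover, $T\preceq\sum_iu_iu_i^T$, where the $u_i$ are orthonormal and supported on near coordinates.

\emph{Local minimality.} Write $A=YY^T$ with $Y\in\R^{n,k}$. For $W\in\R^{n,k}$, let $D=YW^T+WY^T$. Since $TY=0$,
\[
h(Y+W)=h(Y)+\|D\|_w^2-2\ip{T}{WW^T}+O(\|W\|_F^3).
\]
The weights between near and far coordinates are at least $\cosh(\mu/2-2)\ge\sqrt\kappa/15$, and $Du_i=YW^Tu_i$. By \eqref{eq:far},
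\[
\|D\|_w^2\ \ge\ \frac{2\sqrt\kappa}{15}\sum_i\|(Du_i)_{\rm far}\|_2^2\ \ge\ \frac{\lambda\sqrt\kappa}{15}\sum_i\|W^Tu_i\|_2^2\ \ge\ 4\ip{T}{WW^T},
\]
where we used $\kappa^{1/4}\ge180\ln\kappa$ for $\kappa\ge10^{16}$. It follows that
\[
h(Y+W)\ge h(Y)+\tfrac12\|D\|_w^2+O(\|W\|_F^3).
\]
Any matrix near $Y$ can be multiplied on the right by an orthogonal matrix, which does not change $h$, so that it becomes $Y+W$ with $W$ small and $Y^TW$ symmetric. For such $W$,
\[
\|D\|_w^2\ge\|D\|_F^2=2\|YW^T\|_F^2+2\|Y^TW\|_F^2\ge2\lambda\|W\|_F^2 .
\]
Hence $Y$ is a local minimizer. It is not global, because $h(Y)=\|A-A^*\|_w^2>0$, whereas $\min h=0$ since $k\ge r$.
\end{proof}

\section{Conclusion}

When the solution of the PSDP problem has low rank or low corank, ill-conditioning of $X$ costs only logarithmic factors: the problem can be solved to high accuracy in $n^3(1+r)^{3.5}$ operations, up to such factors. For solutions of rank $r\ge2$ and large $\kappa$, the worst-case width beyond which the factorized problem has no spurious local minima is of exact order $r\log^2\kappa$.

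Our bounds are for exact arithmetic, and we have not tested the algorithms numerically. The dual method of Theorem~\ref{thm:dual} is a single Newton loop with mild logarithmic factors. Those of Theorem~\ref{thm:primal} are large, and that theorem should be read as a complexity result. When both the rank and the corank are proportional to $n$, our bounds do not improve on standard interior-point methods.

\end{document}
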